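# Sharp certification of the number of Gaussian mixture components via planar projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** Centred singular value thresholding does not overcount the components of a Gaussian mixture, even when its separation condition fails. Its output is therefore a certificate that at least that many components exist. This paper asks how many components the best possible certificate can establish. We construct a tuning-free certificate that counts every component above the Ingster–Donoho–Jin detection boundary, provided that the sample size is replaced by $n/p$ and the signal strength by the distance from the component's centre to the affine hull of the other centres. The guarantee involves neither the number of components $K$ nor the condition number of the centres, and its constant is optimal. For balanced orthogonal mixtures with $K=(n/p)^{b}$, $1/2<b<1$, we find a discontinuous transition. Above an explicit separation, all $K$ components can be certified, even when almost no observation can be classified. Below it, the best certificate misses $(K^2p/n)^{1+o(1)}$ of them.

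## 1 Introduction

A report that a sample contains $K$ groups makes two claims. The claim that there are at most $K$ cannot be checked without assumptions, since any group might be two nearly identical ones. The claim that there are at least $K$ can be checked, as Donoho [2] observed. We call an estimator a *certificate* if its probability of overcounting tends to zero uniformly over all mixtures.

The centred singular value thresholding (CSVT) estimator of Qing [1] is a certificate for mixtures with identity covariance, by Weyl's inequality. It is shown in [1] to return the true $K$ when $\Delta^2\gtrsim\kappa^2(K/\beta)(1+p/n)$. Here $\Delta$ is the minimal distance between centres, $\kappa$ is their condition number, and $\beta$ measures balance. This suggests a question: *what is the most powerful certificate, and does the duty never to overcount force a price in $K$ or $\kappa$?* Such a price is plausible. To certify $K$, one must rule out every mixture with $K-1$ components, including those with tiny weights or remote centres.

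Earlier work does not answer this question.

- Gassiat and Naulet [3], improving on [4], obtain minimax rates for order estimation when $\sqrt K\Delta\le1$. The required sample size is then exponential in $K$.
- Even, Giraud and Verzelen [5] show that, for balanced clusters and known $K$, the clustering threshold is of order $\Delta^2\asymp\log K\vee\sqrt{pK\log K/n}$. Banks et al. [6] bound the threshold for telling such data from pure noise.
- In dimension one, Ingster [7] and Donoho and Jin [8] found the sharp boundary for detecting one rare component, and [9] gives lower confidence bounds for its weight. Laurent, Marteau and Maugis-Rabusseau [10] treat a multivariate version with a known null mean and a bounded shift.

To our knowledge, no sharp constant was known for certifying, or estimating, a growing number of components. This paper makes three contributions.

- **A certificate with no price in $K$ or $\kappa$.** It counts every component that satisfies a condition on its own size and altitude (Theorem 1). The main new tool is a geometric lemma showing that a rival mixture cannot economise on atoms by sharing them between components (Lemma 2).
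- **Optimality of the constant.** Below the boundary, one component cannot be told from two, in any dimension $p=o(n)$ (Theorem 2).
- **A discontinuous transition.** For the balanced version of the orthogonal design simulated in [1], we find the sharp threshold and the exponent of the number of uncertifiable components below it (Theorem 3).

Section 2 fixes the model, Section 3 defines the estimators, Section 4 states the results, and Section 5 concludes. The proofs are in the appendix. The paper is theoretical and reports no experiments.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\sigma_i$ for the $i$-th largest singular value. For a probability measure $Q$ on $\mathbb R^p$, put $Qf=\int f\,dQ$ and $P_Q=Q*\mathcal N(0,\mathbf I_p)$. Positive constants $c,C$ may change from line to line and depend only on quantities declared fixed.

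## 2 Gaussian mixture model

We observe
$$x_i=\mu_{z_i}+\varepsilon_i,\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\mathbf I_p),\qquad i=1,\dots,n,$$
where $\mu_1,\dots,\mu_K$ are distinct and cluster $k$ has $n_k\ge1$ members. Labels are deterministic unless stated otherwise. In matrix form, $\mathbf X=\mathbf P+\mathbf E$ is $p\times n$. The centred data are $\widetilde{\mathbf X}=\mathbf X\mathbf H$, where $\mathbf H=\mathbf I_n-\mathbf 1\mathbf 1^\top/n$. Put $w_k=n_k/n$ and $G=\sum_kw_k\delta_{\mu_k}$. Throughout,
$$N=n/p\to\infty,\qquad L=\log N,\qquad \tau=L/\sqrt N .$$
The dimension may be fixed or may grow at any rate with $N$.

An estimator $\widetilde K$ is a **certificate** if $\sup\mathbb P(\widetilde K>K)\to0$, where the supremum runs over all $K$, all centres and all labels.

For $K\ge2$, the **altitude** of component $k$ is
$$h_k=\operatorname{dist}\big(\mu_k,\operatorname{aff}\{\mu_l:l\ne k\}\big).$$
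If $\mathbf M=[\mu_1,\dots,\mu_K]$ has full column rank, as in [1], then $h_k\ge\sigma_K(\mathbf M)\ge\Delta/(\sqrt2\kappa)$. When $h_k>0$, there is an affine function $\lambda_k$ with
$$\lambda_k(\mu_l)=\mathbf 1\{l=k\},\qquad\|\nabla\lambda_k\|=1/h_k .$$

The Ingster–Donoho–Jin boundary is
$$\rho(b)=\begin{cases}0,&0\le b\le1/2,\\ b-1/2,&1/2\le b\le3/4,\\ (1-\sqrt{1-b})^2,&3/4\le b\le1.\end{cases}$$
Write $w_k=N^{-b_k}$. For $\xi\in(0,1)$, we call component $k$ **$\xi$-visible** if
$$b_k\le1-\xi\qquad\text{and}\qquad h_k^2\ge2\big(\rho(b_k)+\xi\big)\log N .$$

## 3 Smallest admissible mixture algorithm

Following the principle of [2], we report the smallest order found in a confidence set for $G$. The work lies in choosing that set. We test the fit only on planar projections, whose complexity is $O(p)$ whatever the value of $K$, and add a check against remote atoms.

Let $\mathcal D$ be the class of sets $\{x:\ell_1(x)^2+\ell_2(x)^2\le1\}$ with $\ell_1,\ell_2$ affine. Let $\widehat P$ be the empirical measure of the data, and put
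$$R_s=\sqrt{p/s}+2\sqrt{\log(en/s)} .$$

**Algorithm 1 (smallest admissible mixture).**

1. A *candidate* is a probability measure $Q=\sum_\nu(s_\nu/n)\delta_\nu$ on $\mathbb R^p$, with distinct atoms $\nu$ and positive integers $s_\nu$.
2. Call $Q$ *admissible* if both of the following hold.
   - (A1) $\big|\sqrt{\widehat P(D)}-\sqrt{P_Q(D)}\big|\le\tau$ for every $D\in\mathcal D$.
   - (A2) Every atom $\nu$ is within $R_{s_\nu}$ of the average of some $s_\nu$ observations.
3. Return the smallest number $\widehat K$ of atoms of an admissible candidate, or $1$ if there is none.

The algorithm uses no information about $K$, the separation or the cluster sizes. It is an exhaustive search, and we do not claim that it is efficient.

Below the boundary we also use a fast certificate. With $\widehat\sigma_i=\sigma_i(\widetilde{\mathbf X})$, let
$$T_2=\sum_i\widehat\sigma_i^2-p(n-1),\qquad T_4=\sum_i\widehat\sigma_i^4-2(n+p)\sum_i\widehat\sigma_i^2+p(n-1)(n+p).$$
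These are the unbiased Schatten-norm statistics of Thépaut and Verzelen [11], who use them to study effective ranks. An effective rank is at most the rank, which motivates
$$\widehat K_{\rm mom}=1+\left\lceil\frac{(1-3\tau)_+\,(T_2-\tau n)_+^2}{T_4+nL(p+\sqrt N)}\right\rceil .$$
The fraction is read as $0$ when its denominator is not positive.

## 4 Theoretical analysis

We begin with the reach of thresholding. CSVT returns one plus the number of singular values of $\widetilde{\mathbf X}$ above $\sqrt p+\sqrt n+t_n$, where $t_n\to\infty$. The following is a form of the familiar spectral threshold.

**Lemma 1.** *CSVT is a certificate. If $n_kh_k^2\le\sqrt{np}$ for some $k$, then CSVT returns less than $K$ with probability tending to one.*

Thresholding thus needs $h_k^2>N^{b_k-1/2}$ for every $k$. Our main result replaces this power of $N$ by a logarithm.

**Theorem 1.** *For every $\xi\in(0,1)$ there is $N_0(\xi)$ such that, if $N\ge N_0(\xi)$, then for every mixture, with probability at least $1-2/n$,*
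$$\#\{k:\text{component }k\text{ is }\xi\text{-visible}\}\le\widehat K\le K .$$
*For $K=1$ the left side is read as $1$. In particular, $\widehat K$ is a certificate, and it equals $K$ with probability tending to one when all components are $\xi$-visible.*

The components that are not visible may be arbitrary, and they do not mask the visible ones. The next theorem shows that $\rho$ cannot be lowered, even for estimators that are not certificates.

**Theorem 2.** *Fix $b\in(1/2,1)$ and $0<r<\rho(b)$. Put $w=N^{-b}$ and $h^2=2r\log N$. Draw $u$ uniformly from the unit sphere, and then draw $n$ independent observations from*
$$(1-w)\,\mathcal N(-whu,\mathbf I_p)+w\,\mathcal N((1-w)hu,\mathbf I_p).$$
*The total variation distance between the law of the data and $\mathcal N(0,\mathbf I_p)^{\otimes n}$ tends to zero.*

So the altitude needed to tell one component from two already suffices, with the same constant, to certify any number of components against all rivals.

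### 4.1 A discontinuous transition for balanced orthogonal mixtures

In the *balanced orthogonal design*, the labels are i.i.d. uniform on $\{1,\dots,K\}$ and $\mathbf M=(\Delta/\sqrt2)\mathbf W$, where $\mathbf W$ is a uniformly random $p\times K$ matrix with orthonormal columns.

**Theorem 3.** *Fix $b\in(1/2,1)$ and $r>0$. Consider this design with $K=N^{b+o(1)}$, $p\ge2K$ and $\Delta^2=4r\log N$. Each displayed conclusion holds with probability tending to one.*

*(a) If $r>\rho(b)$, then*
$$\widehat K=K .$$

*(b) If $r<\rho(b)$, then for every certificate $\widetilde K$ and every fixed $\xi\in(0,2b-1)$,*
$$K-\widetilde K\ge N^{2b-1-\xi}.$$

*(c) The estimator $\widehat K_{\rm mom}$ is a certificate, and for every $r>0$,*
$$K-\widehat K_{\rm mom}\le K^2p/n=N^{2b-1+o(1)} .$$

Part (c) is a short consequence of the variance bounds in [11]. Its role is to show that (b) is tight. The optimal deficit keeps the exponent $2b-1$ on the whole interval $0<r<\rho(b)$, and then the deficit drops to zero.

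For $r<b$, even the Bayes classifier with known centres mislabels all but a vanishing fraction of the data. Indeed, the correct centre has advantage $\sqrt{2rL}$ against the maximum of $K-1$ standard normals, which is $(1+o(1))\sqrt{2bL}$. Since $\rho(b)<b$, there is a range in which $K$ can be certified exactly although clustering is impossible.

For example, when $n/p=K^{3/2}$ the results read as follows, with constants to first order.

| Task | Squared separation $\Delta^2$ |
|---|---|
| Certify all but $\sqrt K$ components | $c\log K$ suffices, for any $c>0$ |
| Certify all but $K^{0.49}$ components | sharp threshold $\log K$ |
| Certify all $K$ components | sharp threshold $\log K$ |
| Classify a positive fraction of the data | needs $4\log K$ |
| CSVT returns $K$ | needs order $K^{1/4}$ |
| Sufficient condition of [1] | $8K$ |

In particular, the separation condition of [1] is not necessary, a point raised in the conclusion of that paper.

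### 4.2 Why planar projections suffice

Condition (A1) cannot force an admissible candidate to have an atom near $\mu_k$. The candidate may imitate $\mu_k$ by a cloud of light, distant atoms that looks concentrated in each single direction. If different clouds could share their atoms, fewer than $K$ atoms might do. The next lemma excludes this. Write $d(\nu)$ for the distance from $\nu$ to the convex hull of the centres.

**Lemma 2.** *Let $V$ be a set of components with $h_k\ge h>0$. Let $\pi_k$, $k\in V$, be nonnegative measures on a finite set $\mathcal S\subset\mathbb R^p$. Suppose that, for every $k\in V$:*

1. *$\pi_k(\mathcal S)\ge3/4$;*
2. *$\pi_k\{\nu:|\langle v,\nu-\mu_k\rangle|\ge h/8\}\le1/8$ for every unit vector $v$;*
3. *$\pi_k(\nu)\,(1+2d(\nu)/h)^2\le1/64$ whenever $\|\nu-\mu_k\|\ge h/4$.*

*Then $|\mathcal S|\ge|V|$.*

The reason is that an atom serving many clouds must be far from the convex hull, and is then too light to matter. We obtain the measures $\pi_k$ by weighting the candidate with nonnegative functions that vanish at all other centres. Test functions of this kind go back to the method of moments [13], and low-dimensional projections are used for mixture estimation in [12].

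## 5 Conclusion

The altitude of a component and the ratio $n/p$ give a sharp criterion for certifying it, with no further dependence on $K$ or $\kappa$. In the balanced orthogonal design, two moments of the centred singular values are optimal in exponent all the way up to the boundary, where exact certification suddenly becomes possible.

Three limits should be noted. We prove necessity for two families of mixtures, and a particular configuration may be easier than its altitudes suggest. We do not treat clusters with fewer than $p$ members, or unknown covariances. We also do not know whether the boundary can be reached in polynomial time.

## Appendix A Technical proofs

### A.1 Proof of Lemma 1

Since $\operatorname{rank}(\mathbf{PH})\le K-1$, we have $\sigma_K(\widetilde{\mathbf X})\le\|\mathbf E\|$. This exceeds the threshold with probability at most $e^{-t_n^2/2}$, which proves the first claim.

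Let $\Pi$ project orthogonally away from the span of the differences of the centres other than $\mu_k$. That span has dimension at most $K-2$. The matrix $\mathbf P_1=\Pi\mathbf{PH}$ has rank at most one and norm $s$, where $s^2=n_k(1-w_k)h_k^2\le\sqrt{np}$. Hence
$$\sigma_{K-1}(\widetilde{\mathbf X})\le\|\Pi\widetilde{\mathbf X}\|\le\|\mathbf P_1+\mathbf E\| .$$

The Sudakov–Fernique inequality for processes with equal means [15] says that larger increment variances give a larger expected supremum. After a rotation, it yields
$$\mathbb E\|\mathbf P_1+\mathbf E\|\le\mathbb E\max_{\|u\|=\|v\|=1}\big(su_1v_1+\langle g,u\rangle+\langle g',v\rangle\big),$$
with independent standard Gaussian vectors $g\in\mathbb R^p$ and $g'\in\mathbb R^n$. We have
$$\langle g,u\rangle\le|g_1|+(\|g\|-\sqrt p)_++\sqrt p\,(1-u_1^2/2),$$
and similarly for $g'$. Also $su_1v_1\le(\sqrt p\,u_1^2+\sqrt n\,v_1^2)/2$. The expectation is therefore at most $\sqrt p+\sqrt n+4$. By Gaussian concentration, CSVT reaches $K$ with probability at most $e^{-(t_n-4)^2/2}$ once $t_n\ge4$. ∎

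### A.2 Proof of Lemma 2

**Step 1. Components with an atom of their own.** Let $A$ be the set of $k\in V$ such that every point of $\mathcal S$ is at distance at least $h/4$ from $\mu_k$. For each $l\in V\setminus A$, choose $\nu_l\in\mathcal S$ with $\|\nu_l-\mu_l\|<h/4$. These points are distinct, because the centres in $V$ are at least $h$ apart. Let $\mathcal S'$ be the rest of $\mathcal S$. It suffices to show $|\mathcal S'|\ge|A|$, and we may assume that $A$ is nonempty.

For $k\in A$, the unit vector $u_k=h_k\nabla\lambda_k$ satisfies $\langle u_k,\nu_l-\mu_k\rangle\le-3h/4$ for every $l\in V\setminus A$. Assumption 2 gives
$$\pi_k(\mathcal S\setminus\mathcal S')\le1/8. \tag{1}$$

**Step 2. Lipschitz coordinates.** The affine map $\lambda=(\lambda_k)_{k\in A}$ has a Jacobian $J$ with $\|J\|_F^2\le|A|/h^2$. Hence at most $|A|/4$ singular values of $J$ exceed $2/h$. Let $\Pi$ be the orthogonal projection of $\mathbb R^A$ that removes the corresponding left singular vectors, and put $B=\Pi\lambda$.

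The map $B$ is $(2/h)$-Lipschitz. Its norm is at most $1$ at every centre, and hence on their convex hull. Therefore
$$\#\{k\in A:B_k(\nu)\ge1/4\}\le16\|B(\nu)\|^2\le16\,(1+2d(\nu)/h)^2. \tag{2}$$
Moreover, $B_k(\mu_k)=\Pi_{kk}$ and $\sum_k(1-\Pi_{kk})\le|A|/4$. Thus the set $A'=\{k\in A:B_k(\mu_k)\ge1/2\}$ has at least $|A|/2$ elements.

**Step 3. Double counting.** Let $k\in A'$. If $B_k(\nu)<1/4$, then $|\langle v,\nu-\mu_k\rangle|>h/8$ for the unit vector $v$ along $\nabla B_k$. Assumptions 1 and 2, together with (1), give
$$\pi_k\big(\mathcal S'\cap\{B_k\ge1/4\}\big)\ge1/2 .$$
Summing over $k\in A'$, and using (2) and Assumption 3, we obtain
$$\frac{|A|}4\le\sum_{\nu\in\mathcal S'}\sum_{k\in A}\pi_k(\nu)\mathbf 1\{B_k(\nu)\ge1/4\}\le\frac{16}{64}\,|\mathcal S'| .$$
This proves the lemma. ∎

### A.3 Proof of Theorem 1

**Step 1. The truth is admissible.** Let $\Omega$ be the event that $G$ satisfies (A1) and that $\|\sum_{i\in I}\varepsilon_i\|/|I|\le R_{|I|}$ for every nonempty $I\subset\{1,\dots,n\}$. By Gaussian concentration, the second requirement fails with probability at most
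$$\sum_{s=1}^n\binom ns\Big(\frac s{en}\Big)^{2s}\le\sum_{s=1}^n\frac sn\,e^{-s}\le\frac1n .$$

For the first requirement, we repeat the Vapnik–Chervonenkis argument, since the $x_i$ are not identically distributed. A class defined by one polynomial inequality of degree $e_0$ with $k_0$ real parameters has VC dimension at most $2k_0\log_2(8e\,e_0)$ [14]. So $\mathcal D$ has VC dimension at most $Cp$. By Sauer's lemma, it cuts out at most $(2eN)^{Cp}$ subsets of any $2n$ points.

Let $\widehat P'$ be the empirical measure of an independent copy $(x_i')$ of the sample. For fixed $D$,
$$\mathbb E\Big(\sqrt{\widehat P'(D)}-\sqrt{P_G(D)}\Big)^2\le\frac{\operatorname{Var}\widehat P'(D)}{P_G(D)}\le\frac1n .$$
Since $n\tau^2\ge8$, the probability that $G$ violates (A1) is at most twice the probability that $|\sqrt{\widehat P(D)}-\sqrt{\widehat P'(D)}|>\tau/2$ for some $D$. That inequality implies
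$$|\widehat P(D)-\widehat P'(D)|>\tfrac\tau2\sqrt{\widehat P(D)+\widehat P'(D)} .$$
Swap each pair $x_i,x_i'$ at random and apply Hoeffding's inequality. The probability that $G$ violates (A1) is then at most $4(2eN)^{Cp}e^{-pL^2/8}$, which is at most $1/n$ for large $N$.

Hence $\mathbb P(\Omega)\ge1-2/n$. On $\Omega$, the measure $G$ is admissible, so $\widehat K\le K$. From now on we work on $\Omega$, assume $K\ge2$, and fix an admissible $Q$.

**Step 2. Remote atoms are light.** By (A2), an atom with $Q(\nu)=s/n$ has $d(\nu)\le2R_s$. Since $\log(en/s)\le L+p/s$, this gives $d(\nu)^2\le40p/s+32L$. Therefore
$$d(\nu)^2\ge64L\quad\Longrightarrow\quad N\,Q(\nu)\le80/d(\nu)^2. \tag{3}$$

**Step 3. Gaussian windows.** Put $h=\sqrt{2\xi L}$, and take $N$ so large that $h^2>3$. A *window* is a function $f=\exp(-\frac12\sum_i\ell_i^2)$, where the $\ell_i$ are affine, their gradients span at most two dimensions, and $\sum_i\|\nabla\ell_i\|^2\le1-h^{-2}$. We claim that every window satisfies
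$$|Qf-Gf|\le4h\big(\tau\sqrt{Gf}+\tau^2\big). \tag{4}$$

Write $f(\theta)=c_0\exp(-\frac12(\theta-\theta_0)^\top\Sigma(\theta-\theta_0))$, where $0<c_0\le1$ and $\Sigma=\sum_i\nabla\ell_i\nabla\ell_i^\top$. Define
$$F(x)=\exp\big(-\tfrac12(x-\theta_0)^\top\Sigma(\mathbf I-\Sigma)^{-1}(x-\theta_0)\big).$$
A Gaussian integral gives $f(\theta)=\gamma\,\mathbb EF(\theta+\varepsilon_1)$, where
$$\gamma=c_0\det(\mathbf I-\Sigma)^{-1/2}\le(1-\operatorname{tr}\Sigma)^{-1/2}\le h .$$

Both $G$ and $Q$ satisfy (A1), so $|P_Q(D)-P_G(D)|\le4\tau\sqrt{P_G(D)}+4\tau^2$ for all $D\in\mathcal D$. The sets $\{F\ge t\}$, $0<t<1$, belong to $\mathcal D$. Integrating over $t$ and using Jensen's inequality gives
$$|P_QF-P_GF|\le4\tau\sqrt{P_GF}+4\tau^2 .$$
Multiplying by $\gamma$ proves (4).

**Step 4. Placing a window.** Fix a $\xi$-visible component $k$. Put $b=b_k$, $r=\rho(b)+\xi$, and
$$s_0=\min\{(b-\tfrac12)_+,\,1-b\},\qquad s=(1-\xi/6)^2s_0 .$$
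Checking the three branches of $\rho$ shows that $2(b+s_0)-1\le(\sqrt{\rho(b)}+\sqrt{s_0})^2$. We also have $\sqrt r\ge\sqrt{\rho(b)}+\xi/3$, $\sqrt s\ge\sqrt{s_0}-\xi/12$, and $1-b\ge\max(s_0,\xi)$. It follows that
$$1-b-s\ge\xi^2/6,\qquad1+(\sqrt r+\sqrt s)^2-2(b+s)\ge\xi^2/16. \tag{5}$$

With $u_k=h_k\nabla\lambda_k$, define
$$g(\theta)=\exp\Big(-\tfrac12(1-3h^{-2})\big(\langle u_k,\theta-\mu_k\rangle-\sqrt{2sL}\big)^2\Big),\qquad Z=w_k\,g(\mu_k).$$
At every other centre, $\langle u_k,\mu_l-\mu_k\rangle=-h_k\le-\sqrt{2rL}$. Hence
$$Z\ge N^{-b-s},\qquad Gg\le Z+CN^{-(\sqrt r+\sqrt s)^2} .$$
By (4) and (5), every window $f\le g$ satisfies
$$|Qf-Gf|\le CL^3N^{-\xi^2/32}Z. \tag{6}$$
The constants depend only on $\xi$.

**Step 5. Constructing $\pi_k$.** Let $\psi(t)=1-e^{-t^2/2}$. For a unit vector $v$, put
$$f_k=g\,\psi(\lambda_k),\qquad f_{k,v}(\theta)=f_k(\theta)\,\psi\big(\langle v,\theta-\mu_k\rangle/h\big).$$
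These functions take values in $[0,1]$, and $Gf_k=\psi(1)Z$ while $Gf_{k,v}=0$. Since $h_k\ge h$, each is a signed sum of at most four windows bounded by $g$.

On the support of $Q$, define
$$\pi_k(\nu)=\frac{Q(\nu)f_k(\nu)}{\psi(1)Z} .$$
Put $\zeta=N^{-\xi^2/40}$. For large $N$, (6) and the bound $NZ\ge N^{\xi^2/6}$ give
$$\pi_k(\mathbb R^p)\ge1-\zeta,\qquad\pi_k\{|\langle v,\nu-\mu_k\rangle|\ge h/8\}\le\zeta,\qquad\pi_k(\nu)\le\zeta NQ(\nu), \tag{7}$$
for all unit vectors $v$. This verifies Assumptions 1 and 2 of Lemma 2.

For Assumption 3, let $\|\nu-\mu_k\|\ge h/4$.

- If $d(\nu)^2<64L$, then $(1+2d(\nu)/h)^2\le2+256/\xi$. Taking $v$ along $\nu-\mu_k$ in (7) gives $\pi_k(\nu)\le\zeta$.
- If $d(\nu)^2\ge64L$, then $(1+2d(\nu)/h)^2\le9d(\nu)^2/h^2$. By (3) and (7), $\pi_k(\nu)\le80\zeta/d(\nu)^2$.

In both cases the product is at most $C\zeta\le1/64$. Lemma 2 shows that $Q$ has at least as many atoms as there are $\xi$-visible components. ∎

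### A.4 An additional lemma

Both lower bounds rest on a truncated second moment calculation, in the tradition of [7, 6]. Here we also need to identify the leading term of the likelihood ratio.

Let $F$ be a law on a Euclidean space, and let $\omega$ be a measurable function from that space to $[0,1]$. Let $\Gamma$ be a mean-zero law on the ball of radius $a$ in $\mathbb R^q$. Under $\mathbb P_0$, the observations $x_i=(x_i',x_i'')$ are i.i.d. from $F\otimes\mathcal N(0,\mathbf I_d)$. For a $d\times q$ matrix $U$ with orthonormal columns, put
$$y_U(x)=\omega(x')\int\big(e^{\langle U\theta,x''\rangle-\|\theta\|^2/2}-1\big)\,d\Gamma(\theta),\qquad\Lambda_U=\prod_{i=1}^n\big(1+y_U(x_i)\big).$$
With $U$ uniformly distributed, let $\Lambda=\mathbb E_U\Lambda_U$ and $S=\sum_i\mathbb E_Uy_U(x_i)$.

**Lemma 3.** *Fix $q$, $\alpha\in(1,2]$ and $\eta>0$. Suppose that $d\to\infty$, $n+e^{a^2}\le d^{O(1)}$, $n\,\mathbb E_0|y_U|^\alpha=o(d)$, and*
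$$\vartheta:=\frac nd\,(F\omega^2)\Big(\int\|\theta\|^2d\Gamma\Big)^2e^{\eta a^2}\to0 .$$
*Then, for large $d$, $\ \mathbb E_0|\Lambda-1-S|+\mathbb E_0S^2\le C\vartheta+e^{-cd}$.*

*Proof.* **Step 1. Overlaps.** Let $U'$ be an independent copy of $U$, and put $O=U^\top U'$. Each entry of $\sqrt d\,O$ has even moments no larger than those of a standard normal. By Jensen's inequality,
$$\mathbb E\exp\big(d\|O\|_F^2/(4q^2)\big)\le\sqrt2. \tag{8}$$
With $\delta=\eta^2/(8q^2)$, the event $\mathcal O=\{\|O\|_F\le\eta\}$ therefore has $\mathbb P(\mathcal O^c)\le\sqrt2e^{-2\delta d}$.

Since $\Gamma$ is centred,
$$\chi:=n\,\mathbb E_0[y_Uy_{U'}]=n\,(F\omega^2)\iint\big(e^{\theta^\top O\theta'}-1-\theta^\top O\theta'\big)\,d\Gamma(\theta)\,d\Gamma(\theta') .$$
Thus $0\le\chi\le d^{O(1)}$ always, and $\chi\le\vartheta d\|O\|_F^2$ on $\mathcal O$. In particular, $\mathbb E_0S^2=\mathbb E\chi\le C\vartheta+e^{-cd}$.

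**Step 2. Truncation.** Let $\mathbb P^U$ be the law with density $\Lambda_U$. The inequality $|1+y|^\alpha\le1+\alpha y+2|y|^\alpha$ gives
$$\mathbb E_0\Lambda_U^\alpha\le\exp\big(2n\,\mathbb E_0|y_U|^\alpha\big). \tag{9}$$
By Markov's inequality, $\mathbb P^U(\Lambda_U>e^{\delta d})\le e^{-(\alpha-1)\delta d+o(d)}$.

Under $\mathbb P^U$, each $x_i''$ is standard Gaussian with an independent shift of norm at most $a$. So the second moment of $S$ under $\mathbb P^U$ is at most $n^2(1+e^{3a^2})\le d^{O(1)}$. Put $\overline\Lambda=\mathbb E_U[\Lambda_U\mathbf 1\{\Lambda_U\le e^{\delta d}\}]$. The Cauchy–Schwarz inequality yields
$$\mathbb E_0\big[(\Lambda-\overline\Lambda)(1+|S|)\big]\le e^{-cd}. \tag{10}$$

**Step 3. The remainder.** We have $\mathbb E_0[\Lambda(1+S)]=\mathbb E_0(1+S)^2=1+\mathbb E\chi$. We also have $\mathbb E_0[\Lambda_U\Lambda_{U'}]=(1+\chi/n)^n\le e^\chi$, so
$$\mathbb E_0\overline\Lambda^2\le\mathbb E[e^\chi\mathbf 1_{\mathcal O}]+e^{\delta d}\,\mathbb P(\mathcal O^c).$$
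Now use (10), the inequality $e^\chi\le1+\chi+\chi^2e^\chi$, and (8):
$$\mathbb E_0(\overline\Lambda-1-S)^2\le\mathbb E_0\overline\Lambda^2-1-\mathbb E\chi+2e^{-cd}\le\mathbb E[\chi^2e^\chi\mathbf 1_{\mathcal O}]+e^{-c'd}\le C\vartheta^2+e^{-c'd}.$$
Taking square roots and applying (10) once more completes the proof. ∎

For $b\in(1/2,1)$ we use $\alpha=\min\{2,(1-\sqrt{1-b})^{-1}\}$. Substitution shows that $(\alpha b-1)/(\alpha(\alpha-1))=\rho(b)$. Hence
$$c_*:=\alpha b-1-\alpha(\alpha-1)r>0\qquad\text{whenever }r<\rho(b). \tag{11}$$

### A.5 Proof of Theorem 2

Take $d=p$, $q=1$, $\omega\equiv1$, and $\Gamma=(1-w)\delta_{-wh}+w\delta_{(1-w)h}$. Minkowski's inequality gives
$$(\mathbb E_0|y_U|^\alpha)^{1/\alpha}\le(e^{w^2h^2}-1)^{1/2}+2w\,e^{(\alpha-1)h^2/2}.$$
By (11), $n\,\mathbb E_0|y_U|^\alpha\le pN^{-c_*+o(1)}$.

If $p\le N^{c_*/2}$, then (9) gives $\mathbb E_0\Lambda_U^\alpha\to1$. The Kullback–Leibler divergence of $\mathbb P^U$ from $\mathbb P_0$ is at most $(\alpha-1)^{-1}\log\mathbb E_0\Lambda_U^\alpha$. Pinsker's inequality and convexity then give the result.

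If $p>N^{c_*/2}$, Lemma 3 applies with $a=h$. Indeed, $\vartheta\le N^{1-2b+2\eta+o(1)}\to0$ for small $\eta$. Hence $\mathbb E_0|\Lambda-1|\to0$. ∎

### A.6 Proof of Theorem 3

Put $a=\Delta/\sqrt2=\sqrt{2rL}$. Since $\tau^2n/K\ge L^2$, the Chernoff bound shows that $|n_k-n/K|\le\tau n/K$ for all $k$, with probability tending to one.

**Part (a).** Here $h_k^2=a^2K/(K-1)$, and $b_k=b+o(1)$ uniformly in $k$. Since $\rho$ is continuous, all components are $\xi$-visible for some fixed $\xi$. Apply Theorem 1 conditionally on the centres and labels.

**Part (b).**

**Step 1. A chain of mixtures.** Fix an integer $j\ge2$ and $\eta>0$ such that $1/j<c_*$ and $1/j+2\eta<\xi/2$. Put $m=\lceil N^{2b-1-\xi}\rceil$. Set aside $m$ disjoint groups of $2j$ components each. At least $K/2$ components remain ungrouped, because $2b-1<b$.

The centres of a group have the form $\bar\mu+U\theta$. Here $\bar\mu$ is their average, so $\|\bar\mu\|^2=a^2/(2j)$. The matrix $U$ has $q=2j-1$ orthonormal columns, which are fixed linear combinations of the group's columns of $\mathbf W$. The vector $\theta$ ranges over the $2j$ vertices of a centred regular simplex in $\mathbb R^q$ of radius $a'=a\sqrt{1-1/(2j)}$.

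Let $\Gamma$ be uniform on these vertices. Let $\Gamma'$ be uniform on the $j$ vertices of a centred regular simplex in $\mathbb R^q$ with the *same radius* $a'$. Let $\mathbb H_i$ be the law of the data after $\Gamma$ is replaced by $\Gamma'$ in the first $i$ groups, each group keeping its total weight $2j/K$. Then $\mathbb H_0$ is the given design, and under $\mathbb H_m$ there are at most $K-jm$ components.

**Step 2. One link of the chain.** To compare $\mathbb H_{i-1}$ with $\mathbb H_i$, condition on the average $\bar\mu$ of group $i$ and on all columns of $\mathbf W$ outside that group. Let $x'$ be the projection of an observation on the span of these vectors, and let $x''$ be the remainder. The matrix $U$ of group $i$ is conditionally uniform in the orthogonal complement, whose dimension is $d=p-K+2j-1\ge p/2$.

Both mixtures give $x'$ the same density $F$. With $\varphi$ the standard Gaussian density, let
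$$\omega(x')=\frac{2j}K\,\frac{\varphi(x'-\bar\mu)}{F(x')}\in[0,1].$$
The two conditional laws then have the densities $\Lambda$ and $\Lambda'$ of Section A.4, built from $\Gamma$ and $\Gamma'$. For every vertex $\theta$ of either simplex, $U\theta$ is uniform on the sphere of radius $a'$. Hence *the two densities have the same leading term $S$*.

**Step 3. The other components provide cover.** We have
$$\omega(x')\le\frac{2j}K\,\frac{e^{\langle\bar\mu,x'\rangle-\|\bar\mu\|^2/2}}{Y(x')},\qquad Y(x')=\frac1K\sum_{k\text{ ungrouped}}e^{\langle\mu_k,x'\rangle-a^2/2}.$$
Under $x'\sim\mathcal N(\bar\mu,\mathbf I)$, the variables $\langle\mu_k,x'\rangle/a$ in this sum are independent standard normals. For large $N$, each exceeds $a$ with probability at least $p_a=e^{-a^2/2}/(3a)$.

Now $Kp_a=N^{b-r+o(1)}$ and $r<\rho(b)<b$. So at least $Kp_a/4$ of these variables exceed $a$, except with probability $\exp(-N^{b-r+o(1)})$. When they do, $Y\ge1/(12a)$. Otherwise we use $\omega\le1$. For $\gamma\in\{\alpha,2\}$, this gives
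$$F\omega^\gamma=\frac{2j}K\,\mathbb E_{\mathcal N(\bar\mu,\mathbf I)}\,\omega^{\gamma-1}\le\Big(\frac{2j}K\Big)^\gamma12a\,e^{\|\bar\mu\|^2}+e^{-N^{b-r+o(1)}}\le N^{-\gamma b+1/j+o(1)} .$$

**Step 4. Summing the links.** For either simplex, Jensen's inequality gives $\mathbb E_0|y_U|^\alpha\le2(F\omega^\alpha)\,e^{\alpha(\alpha-1)a^2/2}$. Since $n/d\le2N$,
$$\frac nd\,\mathbb E_0|y_U|^\alpha\le N^{-c_*+1/j+o(1)}\to0,\qquad\vartheta\le N^{1-2b+1/j+2\eta+o(1)}\to0 .$$
Moreover, $d\ge p/2\ge K\ge\sqrt N$, so $n+e^{a^2}\le d^{O(1)}$. Apply Lemma 3 to both densities. The common term $S$ cancels, leaving
$$\mathbb E_0|\Lambda-\Lambda'|\le CN^{1-2b+\xi/2},$$
uniformly in $i$ and in the conditioning. Summing over the $m$ links gives $\operatorname{TV}(\mathbb H_0,\mathbb H_m)\le CN^{-\xi/2}\to0$.

Under $\mathbb H_m$, a certificate is at most $K-jm$ with probability tending to one. The same must then hold under $\mathbb H_0$, which proves (b).

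**Part (c).** Consider first an arbitrary mixture, and let $A_t=\sum_i\sigma_i(\mathbf{PH})^t$. The Cauchy–Schwarz inequality gives $A_2^2\le(K-1)A_4$.

After a rotation, $\widetilde{\mathbf X}$ is a $p\times(n-1)$ signal plus standard Gaussian noise, together with a zero column. So $T_2$ has mean $A_2$ and variance $4A_2+2p(n-1)$. By Proposition 3.2 and Theorem 3.3 of [11], $T_4$ has mean $A_4$ and variance at most $C(n^2p^2+nA_4+A_6)$. Using $A_6\le A_4^{3/2}$, $N\le n$ and Young's inequality, we get
$$\operatorname{sd}(T_2)\le\frac{A_2+3n}{\sqrt N},\qquad\operatorname{sd}(T_4)\le C\Big(\frac{A_4}{\sqrt N}+n(p+\sqrt N)\Big).$$
By Chebyshev's inequality, with probability $1-O(L^{-2})$,
$$|T_2-A_2|\le\tau(A_2+n),\qquad|T_4-A_4|\le\tau A_4+nL(p+\sqrt N). \tag{12}$$

On this event, the fraction defining $\widehat K_{\rm mom}$ is zero if $K=1$. If $K\ge2$, it is at most
$$\frac{(1-3\tau)(1+\tau)^2}{1-\tau}\cdot\frac{A_2^2}{A_4}\le K-1 .$$
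Hence $\widehat K_{\rm mom}$ is a certificate.

In the balanced orthogonal design, the nonzero squared singular values of $\mathbf{PH}$ are $a^2$ times the nonzero eigenvalues of $\operatorname{diag}(n_k)-(n_kn_l/n)_{k,l}$. By interlacing, all $K-1$ of them equal $(1+O(\tau))\,a^2n/K$. Substitute this into (12), and use $p\ge\sqrt N$ and $a^2=2rL$:
$$\widehat K_{\rm mom}-1\ge(K-1)\Big(1-O(\tau)-O\Big(\frac K{NL}\Big)\Big).$$
Since $b>1/2$, we have $\tau=o(K/N)$. Therefore $K-\widehat K_{\rm mom}=o(K^2/N)$, which proves (c). ∎
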